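\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\bP}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lmax}{\lambda_{\max}}

\title{Robust Mean Estimation via Stability:\\ Optimal Rates for Any Number of Deletions,\\ with or without a Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Filtering and related algorithms for robust mean estimation succeed whenever the inliers become stable after some of them are deleted. Diakonikolas, Kane and Pensia showed that under finite covariance, with probability $1-\tau$, it is enough to delete $\Theta(\eps n+\log(1/\tau))$ of the $n$ inliers. Oliveira, Rico and Thompson recently obtained the optimal stability radius for that amount of trimming, under $k\ge2$ moments.

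We determine the worst-case optimal radius, up to a factor depending only on $k$, for every number of deletions $0\le m\le \eps n/2$, every confidence level down to $\tau=e^{-n/16}$, and every $k>1$. The bound is dimension-free and contains the earlier rates as special cases. It shows that the number of deletions need not grow with $n$: the effective rank plus $\log(1/\tau)$ suffices under finite covariance, and this order is necessary. It also shows that the filter attains the minimax rate for distributions of infinite variance, with the dimension replaced by an effective rank.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

Suppose that we wish to estimate the mean $\mu$ of a random vector $X\in\R^d$ from $n$ independent copies, with failure probability at most $\tau$. Two things can make the empirical mean a poor choice. The vector $X$ may have few finite moments, and part of the data may have been tampered with.

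\begin{definition}[Strong Contamination]
A multiset $T$ is an \emph{$\eps$-corrupted} version of a multiset $S$ if it arises from $S$ by changing at most $\eps|S|$ points. The changes may depend on all of $S$.
\end{definition}

Many efficient estimators for this model, among them the iterative filter \cite{DKK16,DKK17,DK19}, are analyzed through a deterministic property of the inliers called \emph{stability}. It asks that removing any $\eps$-fraction of the points leave the first two empirical moments nearly correct. The accuracy is measured by a \emph{radius}, which in turn bounds the error of the estimator.

A heavy-tailed sample need not be stable. The main theorem of Diakonikolas, Kane and Pensia \cite[Theorem 1.4]{DKP20} says that, if $X$ has a covariance matrix $\Sigma$, the sample becomes stable once $\Theta(\eps n+\log(1/\tau))$ of its points are deleted. Their Theorem 1.8 gives a smaller radius when $\Sigma=I$ and $k\ge4$ moments exist. Both bounds lose a logarithmic factor in the dimension term, and the authors asked whether the loss is necessary.

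It is not. Cherapanamjeri and Lee \cite{CL24} gave a logarithm-free analysis of a stability-based estimator under finite covariance. The strongest stability theorem we know is due to Oliveira, Rico and Thompson \cite[Theorems 2 and 25]{ORT26}. For every $k\ge2$, after removing weight equivalent to $\Theta(\eps n+\log(1/\tau))$ points, they obtain the radius
\begin{equation}\label{eq:known}
O\Big(\sqrt{\tr(\Sigma)/n}+\sqrt{\|\Sigma\|\log(1/\tau)/n}+\nu_k\,\eps^{1-1/k}\Big),
\end{equation}
where $\nu_k$ is the largest $L_k$ norm of a centered one-dimensional marginal.

The rate \eqref{eq:known} is optimal, but the theorems of \cite{DKP20,ORT26} share three restrictions. They discard a number of inliers that grows linearly with $n$. They require at least order $\log(1/\tau)$ deletions, so they do not describe what a given amount of trimming achieves at higher confidence. And they need a covariance. This leads to the question studied here:
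\begin{center}
\emph{How stable can a heavy-tailed sample be made by deleting exactly $m$ points,\\ and is a finite variance needed?}
\end{center}

\subsection{Our Contributions}

We answer this question with a single formula.
\begin{itemize}
\item Theorem~\ref{thm:main} bounds the stability radius after $m$ deletions under any $k>1$ moments. No relation between $m$ and $\tau$ is assumed, and $m=0$ is allowed.
\item Theorem~\ref{thm:lower} gives a matching lower bound for the same $m$ and the same $\tau$.
\item Propositions~\ref{prop:infvar} and~\ref{prop:tail} give the consequences for the filter: an optimal, dimension-free rate under infinite variance, and a tail bound for a single run whose parameter does not depend on $\tau$.
\end{itemize}

\paragraph{Basic Notation.}
We write $\|\cdot\|$ for the Euclidean and spectral norms. The sample is $S=\{X_1,\dots,X_n\}$, and its subsets are identified with sets of indices. The notation $O(\cdot)$ hides absolute constants, and $C_k$ is a constant depending only on $k$, which may change from line to line. Throughout, $t=\log(1/\tau)$. For $p>1$ let
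\[
\nu_p=\sup_{\|v\|=1}\|v^T(X-\mu)\|_{L_p},\qquad
\rho_p^2=\min\big\{\tr(W): W\succeq0,\ \|v^T(X-\mu)\|_{L_p}^2\le v^TWv\ \text{ for all } v\big\}.
\]
The quantity $\rho_p^2$ is the $L_p$ analogue of the trace of the covariance. It has the following properties (Appendix~\ref{app:rho}).
\begin{enumerate}
\item[(a)] $\rho_2^2=\tr(\operatorname{Cov}X)$, and $\nu_p^2\le\rho_p^2\le d\,\nu_p^2$ for every $p$.
\item[(b)] If $\|v^T(X-\mu)\|_{L_p}\le\sigma_p\|v^T(X-\mu)\|_{L_2}$ for all $v$, which is the moment assumption of \cite{DKP20}, then $\rho_p^2\le\sigma_p^2\tr(\operatorname{Cov}X)$.
\item[(c)] If $p\le2$, then $\rho_p\le(\E\|X-\mu\|^p)^{1/p}$.
\end{enumerate}
We fix $k>1$ with $0<\nu_k<\infty$ and use the convention
\[
\Sigma=\operatorname{Cov}X\ \text{ if } k\ge2,\qquad \Sigma=0\ \text{ if } k<2 .
\]

\paragraph{Stability Condition and Robust Mean Estimation.}

\begin{definition}\label{def:stab}
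A finite multiset $V\subset\R^d$ is \emph{$(\eps,\delta)$-stable} with respect to $(\mu,\Sigma)$ if every $U\subseteq V$ with $|U|\ge(1-\eps)|V|$ satisfies
\[
\text{(i)}\ \ \Big\|\frac1{|U|}\sum_{x\in U}(x-\mu)\Big\|\le\delta,
\qquad
\text{(ii)}\ \ \Big\|\frac1{|U|}\sum_{x\in U}(x-\mu)(x-\mu)^T-\Sigma\Big\|\le\frac{\delta^2}{\eps}.
\]
\end{definition}

The definition in \cite{DKP20} has the reference matrix $\sigma^2I$ and measures $\delta$ in units of $\sigma$. Like \cite{ORT26}, we allow a general matrix. Passing from $\Sigma$ to $\sigma^2I$ adds at most $\eps\|\Sigma-\sigma^2I\|$ to $\delta^2$. In our units, the known algorithmic guarantee reads as follows.

\begin{theorem}[{\cite{DK19}; \cite[Theorem 1.3 and Appendix A]{DKP20}}]\label{thm:filter}
There are an absolute constant $C_0\ge2$ and a polynomial-time algorithm, the filter, with the following property. Let $C_0\eps<1/2$, $\sigma>0$ and $\delta\ge C_0\eps\sigma$. Suppose that $S$ has a subset of at least $(1-\eps)|S|$ points that is $(C_0\eps,\delta)$-stable with respect to $(\mu,\sigma^2I)$. Given only $\eps$ and an $\eps$-corrupted version of $S$, the algorithm returns $\widehat\mu$ with $\|\widehat\mu-\mu\|=O(\delta)$.
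\end{theorem}

\paragraph{Our Results.}
Let $S_m$ be a set of $n-m$ sample points that minimizes
\[
\lmax\Big(\frac1n\sum_{i\in S_m}(X_i-\mu)(X_i-\mu)^T-\Sigma\Big),
\]
with ties broken in a fixed order. This set depends on neither $\eps$ nor $\tau$. Our parameters, which include an auxiliary exponent $q$, range over
\begin{equation}\label{eq:range}
k>1,\qquad \min\{k,2\}\le q\le k,\qquad \frac2n\le\eps\le\frac14,\qquad 0\le m\le\frac{\eps n}2,\qquad 1\le t\le\frac n{16}.
\end{equation}
For integers $j\ge1$ put
\[
\omega_j=\frac nj\,\tau^{-1/j},\qquad h_j=1+\frac{j^2}{j+t},
\]
and define
\begin{equation}\label{eq:delta}
\delta(\eps,m)^2=\frac{\tr(\Sigma)+\|\Sigma\|t}{n}+\nu_k^2\eps^{2-2/k}+\eps R_m,
\qquad
R_m=\frac{\rho_q^2\,\omega_{m+1}^{2/q}+h_{m+1}\,\nu_k^2\,\omega_{m+1}^{2/k}}{n}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $S$ consist of $n$ independent copies of $X$, and assume \eqref{eq:range}. With probability at least $1-\tau$, the set $S_m$ is $\big(\eps,\,C_k\,\delta(\eps,m)\big)$-stable with respect to $(\mu,\Sigma)$. If $m+1\ge t$, the constant is absolute.
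\end{theorem}

To recover the known rate, take $k\ge2$, $q=2$, $t\le\eps n/2$ and $m=\lfloor\eps n/2\rfloor$. Then $\omega_{m+1}\le 2e/\eps$ and $h_{m+1}\le2\eps n$. The term $\eps R_m$ is absorbed by the others, and the radius is \eqref{eq:known} with an absolute constant. This case is due to \cite{ORT26}. Our contribution is the rest of the range \eqref{eq:range}. At its opposite end, $m=0$ and $\eps=2/n$, the choice $q=k$ gives the term $\rho_kn^{1/k-1}\tau^{-1/k}$ familiar from Fuk--Nagaev inequalities for the empirical mean \cite{EL08}. The formula is sharp throughout.

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:range} and let $r\ge1$ be an integer. Let $\delta_*$ be the value of $\delta(\eps,m)$ for $\nu_k=1$, $\rho_q^2=r$ and $\Sigma=I_r$ (or $\Sigma=0$ if $k<2$). There is a distribution with
\[
\nu_k^2\le4k,\qquad \rho_q^2\le4kr,\qquad \|\Sigma\|\le1,\qquad \tr(\Sigma)\le r
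\]
for which, with probability greater than $\tau$, no set of at least $n-m$ sample points is $(\eps,c\delta_*)$-stable with respect to $(\mu,\Sigma)$. Here $c>0$ is an absolute constant. If $q=k$ the distribution can be taken on $\R^r$, and if moreover $k\ge2$ it can be taken to have identity covariance.
\end{theorem}

For every distribution in this class, Theorem~\ref{thm:main} gives radius $C_k\delta_*$. The two theorems therefore determine how many deletions a given radius requires.

\begin{corollary}\label{cor:few}
Let $k\ge2$, let $\sigma_k$ be as in (b), and let $r=\tr(\Sigma)/\|\Sigma\|$. Suppose that $\eps\le1/4$, $t\ge1$ and $r+t\le\eps n/2$. With probability at least $1-\tau$, deleting $\lfloor r+t\rfloor$ points leaves a set that is $(\eps,\delta)$-stable with respect to $(\mu,\Sigma)$, where
\[
\delta=O\Big(\sqrt{\|\Sigma\|}\,\big(\sqrt{(r+t)/n}+\sigma_k\eps^{1-1/k}\big)\Big).
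\]
For $k=2$, any number $m$ of deletions that gives this guarantee for all distributions of effective rank at most $r$ satisfies $m+1=\Omega(r+t)$.
\end{corollary}

For $k>2$ far fewer deletions may suffice, and the threshold can be an exact integer. For example, let $\Sigma=I$ and $k=q=4$, assume $\nu_4\le4$, fix $\eps$, and let $d\to\infty$ with $\eps n=d^3$ and $\tau=d^{-10}$. For constant $m$, the term $\eps R_m$ has order $\eps^{3/2}d^{\,5/(m+1)-1/2}$. So nine deletions give the optimal radius $O(\eps^{3/4})$, and in the worst case eight do not.

We next turn to estimation. In the following two statements, $c>0$ is a small absolute constant, and $\widehat\mu$ is the output of the filter on an $\eps$-corrupted version of $S$.

\begin{proposition}\label{prop:infvar}
Let $1<k<2$, $t\ge1$ and $\eps+t/n\le c$. Let $r\ge\rho_k^2/\nu_k^2$; for instance, $r=d$ or $r=(\E\|X-\mu\|^k)^{2/k}/\nu_k^2$. Run the filter with parameter $\eps'=\eps+t/n+\min\{r/n,c\}$. With probability at least $1-\tau$,
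\[
\|\widehat\mu-\mu\|=O\bigg(\nu_k\sqrt{\frac rn}+\nu_k\Big(\eps+\frac{r+t}n\Big)^{1-1/k}\bigg).
\]
\end{proposition}

For $r=d$ and $\eps=0$, this is the minimax rate found in \cite{CTBJ22}. Here it is attained without bucketing, and with $r=d$ the algorithm needs neither $k$ nor $\nu_k$.

\begin{proposition}\label{prop:tail}
Suppose that $k=2$, or that $k>2$ and $\Sigma$ is a multiple of the identity. Run the filter with parameter $\eps\in[1/n,c]$. For every $1\le t\le n/16$, with probability at least $1-\tau$,
\[
\|\widehat\mu-\mu\|\le C_k\bigg(\sqrt{\frac{\tr(\Sigma)+\|\Sigma\|t}n}+\eps^{\frac12-\frac1k}\,\tau^{-\frac1{k\eps n}}\Big(\frac{\rho_k}{\sqrt n}+\nu_k\sqrt\eps\Big)\bigg).
\]
\end{proposition}

In particular, if $\Sigma=I$ and $\nu_k=O(1)$, the error is at most $C_k\sqrt{(d+t)/n}$ for all such $t$ with $\eps n\le t\le(k/2-1)\,\eps n\log(1/\eps)$. The earlier stability theorems require $t=O(\eps n)$.

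\paragraph{Our Techniques.}
The proofs in \cite{DKP20,ORT26} find good weights through duality and concentration of truncated empirical processes. This determines the number of deletions only up to a constant factor, which is too coarse here because $m+1$ appears in an exponent. We instead build the subset one point at a time. A barrier potential assigns two scalar scores to each new point and bounds the top eigenvalue by a sum involving only these scores. A system of quotas then decides which points to keep. It deletes at most $m$ points, and it bounds the kept scores as well as our tail estimates would if the $m$ largest had been removed in hindsight.

\subsection{Related Work}

The barrier method is due to Batson, Spielman and Srivastava \cite{BSS12}. Srivastava and Vershynin \cite{SV13} applied it to sample covariance matrices by shifting the barrier by random amounts, and our argument descends from theirs. A weighted trace in the potential appears in \cite{SS12}, and the reading of the method as a regret bound appears in \cite{ALO15}. The quota rule is the classical greedy rule for scheduling unit jobs with deadlines.

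Cherapanamjeri and Lee \cite{CL24} proved a tail-decay property of one-dimensional projections under finite covariance, which involves the same $\tau^{-1/j}$ type of profile as our thresholds. The truncation argument in Section~\ref{sec:mean} is standard \cite{LM21,DKP20,ORT26}. Bounds for the untrimmed sample covariance \cite{SV13,Tik18} bear on the case $m=0$. The link between stability and median-of-means was studied in \cite{DKP20,HLZ20}.

For $k<2$, Cherapanamjeri, Tripuraneni, Bartlett and Jordan \cite{CTBJ22} determined the minimax rate in terms of $d$ and attained it with an efficient median-of-means estimator. A variant whose pruning step does not use the moment exponent appears in \cite{TLSJ26}.

\subsection{Organization}

Section~\ref{sec:upper} proves Theorem~\ref{thm:main}, and Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}. Section~\ref{sec:cons} derives the consequences. The concentration inequalities we use are stated in Appendix~\ref{app:tools}.

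\section{Stability after a Prescribed Number of Deletions}\label{sec:upper}

\paragraph{Problem Setting.}
Assume \eqref{eq:range} and, after a translation, that $\mu=0$. We abbreviate
\[
s=m+1,\quad \nu=\nu_k,\quad \rho=\rho_q,\quad \delta=\delta(\eps,m),\quad \Delta=\delta^2/\eps,\quad \Gamma=\nu^2\eps^{1-2/k}.
\]
Then $s\le\eps n$, $\ \eps\|\Sigma\|\le\Gamma\le\Delta$, and
\begin{equation}\label{eq:Delta}
n\Delta=\frac{\tr(\Sigma)+\|\Sigma\|t}{\eps}+n\Gamma+\rho^2\omega_s^{2/q}+h_s\nu^2\omega_s^{2/k}.
\end{equation}
We begin with two elementary observations.

\begin{claim}\label{cl:small}
If $V$ is $(\eps,\delta')$-stable with respect to $(0,\Sigma)$, and $H\subseteq V$ has $|H|\le\eps|V|$, then $\|\sum_{x\in H}(xx^T-\Sigma)\|\le2|V|\delta'^2/\eps$.
\end{claim}
\begin{proof}
The sum over $H$ is the sum over $V$ minus the sum over $V\setminus H$. Apply condition (ii) to both.
\end{proof}

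\begin{claim}\label{cl:quad}
Let $p>1$, and suppose that $\|v^TX\|_{L_p}^2\le v^TWv$ for all $v$. Then every $G\succeq0$ satisfies $\E(X^TGX)^{p/2}\le(2\tr(GW))^{p/2}$.
\end{claim}
\begin{proof}
If $p\ge2$, write $G=\sum_jv_jv_j^T$. The triangle inequality in $L_{p/2}$ gives $\|X^TGX\|_{L_{p/2}}\le\sum_jv_j^TWv_j=\tr(GW)$.

If $p<2$, let $g\sim\mathcal N(0,G)$ be independent of $X$. A standard Gaussian has $L_p$ norm at least $\sqrt{2/\pi}\ge2^{-1/2}$. Hence, by Jensen's inequality,
\[
2^{-p/2}\,\E(X^TGX)^{p/2}\le\E|g^TX|^p\le\E(g^TWg)^{p/2}\le(\tr(GW))^{p/2}.\qedhere
\]
\end{proof}

\subsection{Controlling the Variance}

The main step of the proof is the following bound.

\begin{lemma}\label{lem:var}
With probability at least $1-\tau/4$,
\[
\lmax\Big(\sum_{i\in S_m}X_iX_i^T-n\Sigma\Big)\le C_k\,n\Delta .
\]
The constant is absolute if $s\ge t$.
\end{lemma}

Deleting further points can only lower the left side. It is therefore enough to exhibit one set $K$ of at least $n-m$ points that obeys the bound. The procedure that builds $K$ uses the law of $X$, and serves only the analysis.

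\paragraph{The barrier.}
Fix $L>0$ and a matrix $D\succeq0$ with $\tr(D)=1$. Start from $B_0=LI$. At step $i$, given $B_{i-1}\succ0$, let $\theta_i$ be the least nonnegative number for which the matrices
\[
G_i=(B_{i-1}+\Sigma+\theta_iI)^{-1},\qquad M_i=L^2G_iDG_i
\]
satisfy $\tr(M_i)\le1$. This trace is continuous in $\theta_i$ and tends to zero as $\theta_i\to\infty$. So $\theta_i$ exists, and either $\theta_i=0$ or $\tr(M_i)=1$. The \emph{scores} of $X_i$ are
\[
y_i=X_i^TM_iX_i,\qquad z_i=X_i^TG_iX_i .
\]
If $X_i$ is kept, set $B_i=G_i^{-1}-X_iX_i^T$. If it is deleted, set $B_i=G_i^{-1}$. Let $K$ be the set of kept indices. The next lemma is deterministic.

\begin{lemma}\label{lem:barrier}
Suppose that only points with $z_i\le1/2$ are kept. Then $B_i\succ0$ and $\tr(G_iD)\le1/L$ for all $i$, and
\begin{equation}\label{eq:regret}
\lmax\Big(\sum_{i\in K}X_iX_i^T-n\Sigma\Big)\le2L+\sum_{i\in K}\frac{y_i}{1-z_i}-\sum_{i=1}^n\tr(M_i\Sigma).
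\end{equation}
\end{lemma}
\begin{proof}
Positivity is preserved because $z_i<1$ for every kept point. By Cauchy--Schwarz, $\tr(G_iD)^2\le\tr(D)\tr(G_iDG_i)\le L^{-2}$.

Let $\Phi(B)=L^2\tr(DB^{-1})$, so that $\Phi(B_0)=L$. The matrix $F=G_i^{1/2}(\Sigma+\theta_iI)G_i^{1/2}$ satisfies $0\preceq F\prec I$. Thus $(I-F)^{-1}\succeq I+F$, which means that
\[
B_{i-1}^{-1}\succeq G_i+G_i(\Sigma+\theta_iI)G_i .
\]
Take the trace against $L^2D$ and use $\theta_i\tr(M_i)=\theta_i$. This gives
\[
\Phi(G_i^{-1})\le\Phi(B_{i-1})-\tr(M_i\Sigma)-\theta_i .
\]
For $i\in K$, the Sherman--Morrison formula gives $\Phi(B_i)=\Phi(G_i^{-1})+y_i/(1-z_i)$. For $i\notin K$ we have $\Phi(B_i)=\Phi(G_i^{-1})$. Summing over $i$ and using $\Phi(B_n)\ge0$, we get
\[
\sum_{i=1}^n\theta_i\le L+\sum_{i\in K}\frac{y_i}{1-z_i}-\sum_{i=1}^n\tr(M_i\Sigma).
\]
Finally, $B_n=(L+\sum_i\theta_i)I+n\Sigma-\sum_{i\in K}X_iX_i^T$ is positive definite. Hence the left side of \eqref{eq:regret} is at most $L+\sum_i\theta_i$.
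\end{proof}

Let $W$ attain the minimum defining $\rho^2$. We choose
\[
L=8\cdot60^2\,n\Delta,\qquad
D=\frac12\Big(\frac W{\rho^2}+\frac\Sigma{\tr(\Sigma)}\Big)\ \text{ if } k\ge2,\qquad D=\frac W{\rho^2}\ \text{ if } k<2 .
\]
Write $\E_i$ and $\bP_i$ for expectation and probability given $X_1,\dots,X_{i-1}$. Under the rule below, these points determine $G_i$ and $M_i$. Claim~\ref{cl:quad}, together with $\tr(M_i)\le1$ and $\tr(G_iD)\le1/L$, gives
\begin{equation}\label{eq:scores}
\E_i\,y_i^{k/2}\le(2\nu^2)^{k/2},\qquad \E_i\,z_i^{q/2}\le(4\rho^2/L)^{q/2}.
\end{equation}
If $k\ge2$, then by \eqref{eq:Delta} we also have
\begin{equation}\label{eq:means}
\E_i\,y_i=\tr(M_i\Sigma)\le\|\Sigma\|,\qquad \E_i\,z_i=\tr(G_i\Sigma)\le2\tr(\Sigma)/L\le\eps .
\end{equation}

\paragraph{The quotas.}
Let $J=\max\{s,\lceil t\rceil\}$. For $s\le j\le J$, put
\[
Q_j=2\nu^2(60\,\omega_j)^{2/k},
\]
and call $X_i$ \emph{$j$-heavy} if $y_i>Q_j$ or $z_i>1/2$. Since $Q_j$ decreases in $j$, a $j$-heavy point is $j'$-heavy for every $j'\ge j$. The rule is:
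\begin{quote}
Keep $X_i$ if and only if, with $X_i$ included, at most $j-s$ of the kept points are $j$-heavy, for every $j\in\{s,\dots,J\}$.
\end{quote}
The quota for $j=s$ is zero. So every kept point has $z_i\le1/2$, and Lemma~\ref{lem:barrier} applies.

\begin{lemma}\label{lem:quota}
With probability at least $1-\tau/10$, the rule deletes at most $m$ points.
\end{lemma}
\begin{proof}
We have $L\ge8\rho^2(60\,\omega_s)^{2/q}$ by \eqref{eq:Delta}. Markov's inequality and \eqref{eq:scores} then give
\[
\bP_i(X_i\text{ is $j$-heavy})\le\Big(\frac{2\nu^2}{Q_j}\Big)^{k/2}+\Big(\frac{8\rho^2}L\Big)^{q/2}\le\frac1{60\,\omega_j}+\frac1{60\,\omega_s}\le\frac1{30\,\omega_j}.
\]
By successive conditioning and a union bound over sets of $j$ indices, the probability that at least $j$ points are $j$-heavy is at most
\[
\binom nj(30\,\omega_j)^{-j}\le(e/30)^j\,\tau .
\]
These bounds sum to less than $\tau/10$. Assume from now on that, for every $j\in\{s,\dots,J\}$, at most $j-1$ points are $j$-heavy.

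Suppose that $N\ge1$ points are deleted. For each of them, choose a quota that it would have violated, and let $j$ be the largest index chosen. All $N$ deleted points are $j$-heavy. The $j$-th quota was full at some time, so $j-s$ kept points are $j$-heavy as well. Therefore $N+j-s\le j-1$, that is, $N\le m$.
\end{proof}

The next claim bounds the total score that the quotas can admit.

\begin{claim}\label{cl:sum}
For every integer $s\ge1$, with $J=\max\{s,\lceil t\rceil\}$,
\[
\sum_{j=s}^{J-1}\omega_j^{2/k}+J\omega_J^{2/k}\le C_k\,h_s\,\omega_s^{2/k}.
\]
If $s\ge t$, one may take $C_k=2$.
\end{claim}
\begin{proof}
If $s\ge t$, the sum is empty and $J=s\le2h_s$. Now let $s<t$, so that $J\le2t$ and $s^2/t\le2h_s$. Put
\[
\beta_j=(\omega_j/\omega_s)^{2/k}\le\exp\Big(-\frac{2t}k\Big(\frac1s-\frac1j\Big)\Big).
\]
For $s\le j\le2s$ we have $\beta_j\le e^{-t(j-s)/(ks^2)}$, and these terms sum to at most $1+ks^2/t$. For $j\ge2s$ we have $\beta_j\le e^{-t/(ks)}\le(ks/t)^2$, and there are at most $2t$ such terms. The same estimate gives $J\beta_J\le2k^2s^2/t$ if $J\ge2s$. If $J<2s$, then $t<2s$ and $J\beta_J\le2s\le4s^2/t$. The total is $O(k^2h_s)$.
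\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
By the quotas, at most $J-s$ kept scores $y_i$ exceed $Q_J$, and the $(j-s+1)$-th largest kept score is at most $Q_j$. Hence
\begin{equation}\label{eq:split}
\sum_{i\in K}\frac{y_i}{1-z_i}\le2\sum_{j=s}^{J-1}Q_j+\sum_{i=1}^n\xi_i,
\qquad
\xi_i=\frac{y_i}{1-z_i}\,\I(y_i\le Q_J,\ z_i\le1/2)\in[0,2Q_J].
\end{equation}
We show that, with probability at least $1-\tau/7$,
\begin{equation}\label{eq:bulk}
\sum_{i=1}^n\big(\xi_i-\tr(M_i\Sigma)\big)\le O\big(n\Gamma+\|\Sigma\|t/\eps+JQ_J\big).
\end{equation}
In both cases below we use Theorem~\ref{thm:freedman} with $x=t+2\le3t$, and the fact that $t\le J$.

\emph{Case $k<2$.} By \eqref{eq:scores} and $\omega_J\ge n/J$,
\[
\E_i\xi_i\le2Q_J^{1-k/2}(2\nu^2)^{k/2}=\frac{2Q_J}{60\,\omega_J}\le\frac{JQ_J}n .
\]
Thus $\sum_i\E_i\xi_i\le JQ_J$ and $\sum_i\E_i\xi_i^2\le2JQ_J^2$. Theorem~\ref{thm:freedman} gives $\sum_i\xi_i=O(JQ_J)$.

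\emph{Case $k\ge2$.} Let $Q=2\nu^2\eps^{-2/k}=2\Gamma/\eps$. By \eqref{eq:scores},
\[
\E_i[y_i\,\I(y_i>Q)]\le(2\nu^2)^{k/2}Q^{1-k/2}=2\Gamma .
\]
Use $1/(1-z)\le1+2z$ for $z\in[0,1/2]$, split according to whether $y_i\le Q$, and apply \eqref{eq:means}. We obtain
\begin{align*}
\E_i\xi_i&\le\E_iy_i+2Q\,\E_iz_i+\E_i[y_i\,\I(y_i>Q)]\le\tr(M_i\Sigma)+6\Gamma,\\
\E_i\xi_i^2&\le4Q\,\E_iy_i+4Q_J\,\E_i[y_i\,\I(y_i>Q)]\le8\Gamma\big(\|\Sigma\|/\eps+Q_J\big).
\end{align*}
By Theorem~\ref{thm:freedman}, the left side of \eqref{eq:bulk} is at most
\[
6n\Gamma+O\Big(\sqrt{n\Gamma\,\big(\|\Sigma\|t/\eps+tQ_J\big)}+tQ_J\Big),
\]
and the AM--GM inequality gives \eqref{eq:bulk}.

Combining \eqref{eq:regret}, \eqref{eq:split} and \eqref{eq:bulk} with \eqref{eq:Delta}, we get
\[
\lmax\Big(\sum_{i\in K}X_iX_i^T-n\Sigma\Big)\le O\Big(n\Delta+\sum_{j=s}^{J-1}Q_j+JQ_J\Big)\le C_k\,n\Delta,
\]
where the last step is Claim~\ref{cl:sum}. By Lemma~\ref{lem:quota}, $|K|\ge n-m$ except with probability $\tau/10$. The total failure probability is at most $\tau/7+\tau/10<\tau/4$.
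\end{proof}

\subsection{Controlling the Mean and the Lower Tail}\label{sec:mean}

The remaining estimates concern clipped projections of the whole sample. Let $b=2\delta/\eps$, so that $\eps b=2\delta$ and $\eps b^2=4\Delta$. For a unit vector $v$, write $a_i=v^TX_i$, and let $\bar a_i$ be $a_i$ clipped to $[-b,b]$.

\begin{lemma}\label{lem:mean}
Suppose that $t\le\eps n$. With probability at least $1-\tau/4$, every unit vector $v$ satisfies
\begin{equation}\label{eq:three}
\Big|\sum_{i=1}^n\bar a_i\Big|=O(n\delta),\qquad
\sum_{i=1}^n\bar a_i^2\ge n\,v^T\Sigma v-O(n\Delta),\qquad
|\{i:|a_i|>b\}|=O(\eps n).
\end{equation}
\end{lemma}
\begin{proof}
Since $\delta\ge\nu\eps^{1-1/k}$, every unit vector $v$ satisfies
\begin{equation}\label{eq:bmoment}
\E\,|2v^TX/b|^k\le\eps .
\end{equation}
Let $\phi:\R\to[-1,1]$ be $2$-Lipschitz with $\phi(0)=0$, and let
\[
Z=\sup_{\|v\|=1}\Big|\frac1n\sum_{i=1}^n\phi(v^TX_i/b)-\E\,\phi(v^TX/b)\Big|,\qquad
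\varsigma^2=\sup_{\|v\|=1}\E\,\phi(v^TX/b)^2 .
\]
We claim that $\E Z=O(\eps)$ and $\varsigma\sqrt{t/n}=O(\eps)$.

If $k\ge2$, Theorem~\ref{thm:tal} gives $\E Z=O(b^{-1}\sqrt{\tr(\Sigma)/n})$, and $\varsigma^2\le4\|\Sigma\|/b^2$. Both claims follow from \eqref{eq:delta}.

If $k<2$, then $\phi(x)^2\le\min\{1,4x^2\}\le|2x|^k$, so $\varsigma^2\le\eps$ by \eqref{eq:bmoment}. This gives the second claim. For the first, recall that $q=k$ and let $T=\rho\,\eps^{-1/k}$. Claim~\ref{cl:quad} with $G=I$ gives $\E\|X\|^k\le2\rho^k$. Hence
\[
\bP(\|X\|>T)\le2\eps,\qquad \E\big[\|X\|^2\,\I(\|X\|\le T)\big]\le2\eps T^2 .
\]
Replacing $X$ by $X\,\I(\|X\|\le T)$ changes $\E Z$ by at most $4\eps$. So Theorem~\ref{thm:tal} gives $\E Z\le4\eps+O(b^{-1}\sqrt{\eps T^2/n})$. Since $\omega_s\ge n/s\ge1/\eps$, we have $\eps T^2/n\le\eps R_m\le\delta^2$, and the first claim follows.

Theorem~\ref{thm:tal} with $x=t+3$ now shows that $Z=O(\eps)$ with probability at least $1-\tau/12$. We apply this to the three functions
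\[
\psi(x)=\max\{-1,\min\{x,1\}\},\qquad \psi(x)^2,\qquad \chi(x)=\min\{1,(2|x|-1)_+\}.
\]
Note that $\bar a_i=b\,\psi(a_i/b)$. The first part of \eqref{eq:three} follows from $\E X=0$, $|x-\psi(x)|\le|x|^k$ and \eqref{eq:bmoment}. The second is trivial for $k<2$, and for $k\ge2$ it follows from $x^2-\psi(x)^2\le|x|^k$ and \eqref{eq:bmoment}. The third follows from $\I(|x|>1)\le\chi(x)\le|2x|^k$ and \eqref{eq:bmoment}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Base case: $t\le\eps n$.}
Here we prove the theorem with failure probability $\tau/2$. Assume the conclusions of Lemmas~\ref{lem:var} and~\ref{lem:mean}, and fix a unit vector $v$. If $U\subseteq S_m$ omits $O(\eps n)$ of the $n$ sample points, then
\begin{equation}\label{eq:twosided}
n\,v^T\Sigma v-O(n\Delta)\le\sum_{i=1}^n\bar a_i^2-(n-|U|)b^2\le\sum_{i\in U}a_i^2\le n\,v^T\Sigma v+C_kn\Delta .
\end{equation}
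The set $H=\{i\in S_m:|a_i|>b\}$ has $O(\eps n)$ elements. Applying \eqref{eq:twosided} to $S_m$ and to $S_m\setminus H$ and subtracting, we get $\sum_{i\in H}a_i^2\le C_kn\Delta$. By Cauchy--Schwarz,
\[
\sum_{i\in H}|a_i|\le C_k\sqrt{\eps n\cdot n\Delta}=C_k\,n\delta .
\]

Now let $U\subseteq S_m$ have $|U|\ge(1-\eps)|S_m|$. It omits at most $2\eps n\le n/2$ sample points, so
\[
\Big|\sum_{i\in U}a_i\Big|\le\Big|\sum_{i=1}^n\bar a_i\Big|+2\eps nb+\sum_{i\in H}|a_i|\le C_k\,n\delta .
\]
By \eqref{eq:twosided} and $\eps\|\Sigma\|\le\Delta$, we also have $|\sum_{i\in U}(a_i^2-v^T\Sigma v)|\le C_kn\Delta$. Dividing by $|U|\ge n/2$ and taking the supremum over $v$ gives both conditions of Definition~\ref{def:stab}. The dependence on $k$ came only from Lemma~\ref{lem:var}, so the constant is absolute if $s\ge t$.

\paragraph{General case: $t>\eps n$.}
In this case $s<t$. We compare $S_m$ with a set from which about twice as many points have been deleted. Let
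\[
\eps_1=4t/n>4\eps,\qquad m_1=2m+1\le2\eps n .
\]
The base case applies to both $(\eps_1,m)$ and $(\eps_1,m_1)$. We first bound the two radii.

For $s'\in\{s,2s\}$, the number $J'=\max\{s',\lceil t\rceil\}$ lies in $[t,2t]$. Hence $J'\omega_{J'}^{2/k}\ge n(J'/n)^{1-2/k}\ge n\eps_1^{1-2/k}/4$, and Claim~\ref{cl:sum} gives
\[
\nu^2\eps_1^{1-2/k}\le C_k\min\{R_m,R_{m_1}\}.
\]
Next, $\omega_{2s}\le e^{-t/(2s)}\omega_s$, $\ h_{2s}\le4h_s$, $\ q\le k$ and $\eps_1\le4\eps t/s$. Therefore
\[
\eps_1R_{m_1}\le16\,\frac ts\,e^{-t/(ks)}\,\eps R_m\le16k\,\eps R_m .
\]
Substituting the last two displays into \eqref{eq:delta} yields
\[
\delta(\eps_1,m)^2/\eps_1\le C_k\Delta,\qquad \delta(\eps_1,m_1)\le C_k\delta .
\]
So, with probability at least $1-\tau$, the set $S_m$ is $(\eps_1,C_k\sqrt{\eps_1\Delta})$-stable and the set $S_{m_1}$ is $(\eps_1,C_k\delta)$-stable.

Let $U\subseteq S_m$ have $|U|\ge(1-\eps)|S_m|$. The stability of $S_m$ gives condition (ii) for $U$ with bound $C_k\Delta$, as required. For condition (i), note that $S_m$ and $S_{m_1}$ each have at least $n/2$ points, so $2\eps n$ is at most an $\eps_1$-fraction of either. Fix a unit vector $v$.

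The set $U\cap S_{m_1}$ omits at most $2\eps n$ points of $S_{m_1}$. Hence $|\sum_{i\in U\cap S_{m_1}}a_i|\le C_kn\delta$. The remainder $H=U\setminus S_{m_1}$ is a subset of $S_m$ with at most $2\eps n$ points. Claim~\ref{cl:small} gives $\sum_{i\in H}a_i^2\le2\eps n\|\Sigma\|+C_kn\Delta\le C_kn\Delta$, and Cauchy--Schwarz gives $\sum_{i\in H}|a_i|\le C_kn\delta$. Adding the two parts and dividing by $|U|\ge n/2$ proves condition (i). \qed

\section{Matching Lower Bounds}\label{sec:lower}

In this section we prove Theorem~\ref{thm:lower}. With $s=m+1$, the number $\delta_*^2$ is the sum of
\begin{equation}\label{eq:terms}
\frac{r+t}n\ \ (\text{only if }k\ge2),\qquad \eps^{2-2/k},\qquad \frac\eps n\,r\,\omega_s^{2/q},\qquad \frac\eps n\,h_s\,\omega_s^{2/k}.
\end{equation}
For each term we give a centered distribution in the stated class with the following property: with probability greater than $\tau$, any $(\eps,\delta)$-stable set of at least $n-m$ sample points has $\delta^2$ at least an absolute constant times that term. Choosing the largest term then proves the theorem.

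\subsection{The Gaussian Term}

Let $k\ge2$ and $X\sim\mathcal N(0,I_r)$, so that $\nu_k^2\le k$ and $\rho_q^2\le kr$. Call $u\in\R^r$ a \emph{center} of a multiset of $n$ points if some subset of at least $n-m$ points is $(\eps,\delta)$-stable with respect to $(u,I)$. The intersection of two such subsets omits at most $m\le\eps(n-m)$ points of each. By condition (i), any two centers are within distance $2\delta$.

The origin is a center of the sample exactly when $-\bar X$ is a center of the residuals $(X_i-\bar X)_i$, where $\bar X$ is the sample mean. The residuals are independent of $\bar X$, and their centers lie in a ball of radius $2\delta$. Among balls of a given radius, the centered one has the largest Gaussian measure \cite{And55}. So the origin fails to be a center with probability at least
\[
\bP(\|\bar X\|>2\delta)=\bP(\chi_r^2>4n\delta^2).
\]
For a small absolute constant $c'>0$, we have $\bP(\chi_r^2>c'r)\ge1/2$ for all $r\ge1$, and $\bP(\chi_1^2>c't)>e^{-t}$ for all $t\ge1$. The probability above therefore exceeds $\tau$ whenever $4n\delta^2\le c'\max\{r,t\}$.

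\subsection{The Heavy-Tailed Terms}

We arrange for the sample to contain $j$ more large points than can be deleted. Let $j_0=\lfloor\eps n/2\rfloor\ge\max\{1,\eps n/4\}$. For $1\le j\le j_0$, set
\[
g=m+j\le\eps n,\qquad \alpha=\frac gn\,e^{-(t-1)/g}\le\frac14 .
\]
Then $1/\alpha\ge\omega_g/e$.

\begin{claim}\label{cl:bin}
$\bP(\operatorname{Bin}(n,\alpha)\ge g)>\tau$.
\end{claim}
\begin{proof}
Mark each of $n$ indices with probability $g/n$, and then retain each mark with probability $e^{-(t-1)/g}$. An integer mean of a binomial law is also its median \cite{KB80}, so there are at least $g$ marks with probability at least $1/2$. The first $g$ marks are all retained with probability $e^{1-t}$. Finally, $e^{1-t}/2>\tau$.
\end{proof}

Let $p\in\{q,k\}$. Put $\iota=1$ if $k\ge2$ and $\iota=0$ otherwise. Let $Y$ be uniform on $\{-1,1\}^d$, let $\eta$ be an independent Bernoulli$(\alpha)$ variable, and define
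\[
X=\sqrt{r/d}\;\zeta\,Y,\qquad \zeta=\Big(\iota\big(1-\tfrac12\alpha^{1-2/p}\big)+\tfrac12\alpha^{-2/p}\eta\Big)^{1/2}.
\]
Then $\Sigma=\iota(r/d)I$ and $\|\zeta\|_{L_p}\le2$. By Khintchine's inequality, $\|v^TX\|_{L_p}^2\le4k(r/d)\|v\|^2$. As $q\le p$, this gives $\rho_q^2\le4kr$. If $p=k$ we take $d=r$, and then $\nu_k^2\le4k$. If $p<k$ we take $d\ge r$ so large that $\nu_k^2\le4k$, which is possible because $\zeta$ is bounded. In either case $X$ belongs to the stated class.

Call a sample point \emph{large} if $\eta=1$. A large point has
\[
\zeta^2-\iota\ge\tfrac14\alpha^{-2/p}\ge\omega_g^{2/p}/(4e^2).
\]
By Claim~\ref{cl:bin}, with probability greater than $\tau$, every set $V$ of at least $n-m$ sample points contains $j$ large points. Note that $j\le\eps|V|$. Suppose that $V$ is $(\eps,\delta)$-stable. We apply Claim~\ref{cl:small} in two ways.

First take $p=q$ and $j=1$, so that $g=s$, and let $H$ consist of one large point $x$. Since $\|xx^T-\Sigma\|\ge r(\zeta^2-\iota)$, we get $\delta^2=\Omega(\eps\,r\,\omega_s^{2/q}/n)$. This is the third term of \eqref{eq:terms}.

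Next take $p=k$ and $d=r$, and let $H$ consist of $j$ large points. The first diagonal entry of $\sum_{x\in H}(xx^T-\Sigma)$ is $j(\zeta^2-\iota)$. Hence
\begin{equation}\label{eq:lb}
\delta^2=\Omega\big(\eps\,j\,\omega_{m+j}^{2/k}/n\big).
\end{equation}
For $j=j_0$ we have $\omega_{m+j}\ge1/\eps$, and \eqref{eq:lb} gives the second term of \eqref{eq:terms}.

For the fourth term, take $j=\min\{j_0,\lceil s^2/(s+t)\rceil\}$. We have $h_s\le2\lceil s^2/(s+t)\rceil\le2s\le8j_0$, so $j\ge h_s/8$. Moreover $0\le g-s\le s^2/(s+t)$, which gives $g\le2s$ and $t/s-t/g\le1$. Thus $\omega_g\ge\omega_s/(2e)$, and \eqref{eq:lb} gives the fourth term.

When $q=k$, all the distributions used have $d=r$, and for $k\ge2$ they have identity covariance. This proves Theorem~\ref{thm:lower}. \qed

\section{Consequences for Robust Mean Estimation}\label{sec:cons}

\begin{proof}[Proof of Corollary~\ref{cor:few}]
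Apply Theorem~\ref{thm:main} with $q=k$ and $m=\lfloor r+t\rfloor$. Then $r+t\le s\le\eps n$ and $\omega_s\le en/s$. By (b), $\rho_k^2+h_s\nu_k^2\le3s\sigma_k^2\|\Sigma\|$. Hence
\[
\eps R_m=O\big(\sigma_k^2\|\Sigma\|\,\eps\,(s/n)^{1-2/k}\big)=O\big(\sigma_k^2\|\Sigma\|\,\eps^{2-2/k}\big).
\]
For necessity, let $k=2$. We may assume that $m\le\eps n/2$ and that $r$ is an integer. For $\Sigma=I_r$, the radius in the corollary is $O(\sqrt\eps)$. By Theorem~\ref{thm:lower}, this forces $(r+h_s)e^{t/s}/s=O(1)$. The left side is at least $r/s$ and at least $e^{t/s}/(1+t/s)$. Thus $s=\Omega(r+t)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:infvar}]
Apply Theorem~\ref{thm:main} at level $C_0\eps'$ with $m=\lfloor\eps'n\rfloor$. Then $s\ge\eps'n\ge t$, so the constant is absolute, $\omega_s\le e/\eps'$ and $h_s\le3\eps'n$. The set $S_m$ is thus $(C_0\eps',\delta)$-stable with respect to $(\mu,0)$, where
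\[
\delta^2=O\Big(\nu_k^2\,\eps'^{\,2-2/k}\Big(1+\frac r{\eps'n}\Big)\Big).
\]
Let $\sigma^2=\delta^2/(C_0\eps')$. The second moment matrices in condition (ii) lie between $0$ and $\sigma^2I$. So $S_m$ is also $(C_0\eps',\delta)$-stable with respect to $(\mu,\sigma^2I)$, and $\delta\ge C_0\eps'\sigma$. Theorem~\ref{thm:filter} gives error $O(\delta)$. If $r/n\le c$, then $r\le\eps'n$. Otherwise $\eps'=\Theta(1)$. In both cases the stated bound follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tail}]
Apply Theorem~\ref{thm:main} at level $C_0\eps$ with $q=k$ and $m=\lfloor\eps n\rfloor$. Then $\omega_s\le\eps^{-1}\tau^{-1/(\eps n)}$ and $h_s\le3\eps n$, so the radius has the order claimed. Let $\sigma^2=\|\Sigma\|$. For $k=2$, replacing $\Sigma$ by $\sigma^2I$ adds at most $C_0\eps\nu_2^2$ to the squared radius. For $k>2$ it changes nothing. The radius is at least $C_0\eps\sigma$ because $\nu_k\ge\sigma$, so Theorem~\ref{thm:filter} applies.
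\end{proof}

\section{Conclusions and Open Problems}

We have determined how the best stability radius of a heavy-tailed sample depends on the number of deleted points and on the confidence, for every moment exponent $k>1$. Two questions remain. Theorem~\ref{thm:lower} concerns classes in which the bounds on $\nu_k^2$ and $\|\Sigma\|$ are comparable, and it would be good to know the exact trade-off when they are far apart. Also, the dimension-free rate in Proposition~\ref{prop:infvar} uses an upper bound on $\rho_k^2/\nu_k^2$ to tune the filter. We do not know whether this tuning can be done from corrupted data.

\appendix

\section{Tools from Concentration}\label{app:tools}

The first tool is Freedman's inequality.

\begin{theorem}[\cite{Fre75}]\label{thm:freedman}
Let $\xi_1,\dots,\xi_n\in[0,B]$ be adapted to a filtration, and let $\E_i$ denote expectation given the first $i-1$ steps. Suppose that $\sum_i\E_i\xi_i^2\le V$ almost surely. For every $x>0$, with probability at least $1-e^{-x}$,
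\[
\sum_{i=1}^n(\xi_i-\E_i\xi_i)\le\sqrt{2Vx}+2Bx .
\]
\end{theorem}

In the second tool, the bound on the expectation is symmetrization followed by contraction, and the deviation bound is Talagrand's inequality.

\begin{theorem}[{\cite[Theorem 4.12]{LT91}; \cite[Theorem 12.5]{BLM13}}]\label{thm:tal}
Let $Y,Y_1,\dots,Y_n$ be i.i.d.\ vectors in $\R^d$, and let $\phi:\R\to[-1,1]$ be $2$-Lipschitz with $\phi(0)=0$. Put
\[
Z=\sup_{\|v\|=1}\Big|\frac1n\sum_{i=1}^n\phi(v^TY_i)-\E\,\phi(v^TY)\Big|,\qquad \varsigma^2=\sup_{\|v\|=1}\E\,\phi(v^TY)^2 .
\]
Then $\E Z=O(\sqrt{\E\|Y\|^2/n})$. For every $x>0$, with probability at least $1-e^{-x}$,
\[
Z=O\big(\E Z+\varsigma\sqrt{x/n}+x/n\big).
\]
\end{theorem}

\section{Properties of $\rho_p$}\label{app:rho}

Assume $\mu=0$. For $p=2$, a matrix $W$ is admissible in the definition of $\rho_p$ exactly when $W\succeq\operatorname{Cov}X$. For any $p$, the matrix $\nu_p^2I$ is admissible, and every admissible $W$ has $\tr(W)\ge\|W\|\ge\nu_p^2$. The minimum is attained by compactness. This proves (a). For (b), take $W=\sigma_p^2\operatorname{Cov}X$.

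For (c), H\"older's inequality gives
\[
\E|v^TX|^p\le\Big(\E\big[(v^TX)^2\|X\|^{p-2}\big]\Big)^{p/2}\big(\E\|X\|^p\big)^{1-p/2},
\]
where the integrand is taken to be zero at $X=0$. So the matrix $W=(\E\|X\|^p)^{2/p-1}\,\E[\|X\|^{p-2}XX^T]$ is admissible, and its trace is $(\E\|X\|^p)^{2/p}$.

\end{document}
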